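\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Norm}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\sumH}{\sum_{t=1}^H}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vect}{vec}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\title{Optimal Variance Bounds for the REINFORCE Estimator\\in the Linear-Quadratic Regulator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to absolute constants, the covariance of the REINFORCE gradient estimator in every finite-horizon linear-quadratic Gaussian problem. It lies between $3/8$ and $37$ times the product of the squared expected return and the Fisher information matrix, whatever the dimension, horizon, or stability of the system. Both constants are optimal when the cost matrices may depend on time. As consequences, we prove a conjecture of Preiss, Arnold, Wei and Kloft and find the exact long-horizon growth of the variance for stable systems.
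\end{abstract}

\section{Introduction}

Policy gradient methods for reinforcement learning (RL) improve a policy using gradients estimated from sampled trajectories. The variance of the estimate decides how many trajectories each update needs. Standard variance bounds assume bounded rewards \citep[e.g.][]{greensmith}, and so they do not apply to the most basic problem of continuous control, the linear-quadratic regulator (LQR). In this paper we ask which properties of an LQR instance determine the variance of the REINFORCE estimator \citep{williams}. Up to an absolute constant, three numbers suffice: the expected cost, the expected energy of the states, and the trace of the inverse covariance of the action noise.

\citet{fazel} and \citet{malik} prove convergence guarantees for LQR methods that perturb the policy parameters. For methods that perturb the actions, \citet{tu} compute the variance on a family of systems whose optimal controller cancels the dynamics. Our starting point is the work of \citet{preiss}, who bound the second moment of REINFORCE from above for stable closed loops, and from below for scalar ones. Their two bounds differ in the horizon $H$ (order $H^4$ against $H^3$) and in the stability margin, and they conjecture that the upper bound can be tightened. \citet{ziemann} give local minimax lower bounds for arbitrary gradient estimators, which measure the difficulty of the problem rather than the variance of REINFORCE.

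The closest recent work is that of \citet{han}. For systems without state noise, they evaluate the second moment exactly as a double sum over time of Gaussian moment expressions (their Theorem~6). Because scaling laws are hard to extract from this sum, they also derive an upper bound (their Theorem~8). That bound again grows like $H^4$ on stable systems. To our knowledge, no upper and lower bounds that match uniformly over LQR instances were known.

Our main contribution is such a pair of bounds. They apply to the full covariance matrix, they require no assumption on the dynamics, and their constants cannot be improved. We deduce a bound in the parameters of \citet{preiss} which implies their upper bound, meets their scalar lower bound, and is tight in every dimension. We also obtain the leading constant for long horizons and a two-sided bound for estimators with a baseline.

The proofs rest on a sharp inequality for the product of two quadratic polynomials in Gaussian variables. General tools compare the second moment of such a product with the product of the second moments: hypercontractivity \citep{janson} does so from above, and anti-concentration \citep{carbery} from below. They do not give optimal constants, and a lower bound on the second moment is not yet one on the variance. Lower bounds on the second moment with constant one hold when each factor lies in a single Wiener chaos \citep{malicet}, or has nonnegative coefficients \citep[Appendix~B]{preiss}. Our bound for zero-mean initial states is of this type. For other initial states the constant one is false, and we need a different argument.

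\section{Problem setting}

We follow the notation of \citet{preiss}. The Euclidean and operator norms are written $\|\cdot\|$, the Frobenius norm $\|\cdot\|_F$, the spectral radius $\rho(\cdot)$, and the positive semidefinite order $\preceq$. For a random matrix $G$, we write $\Cov(G)$ for the covariance of the vector $\vect G$ of its stacked columns, and $\nu(G)=\tr\Cov(G)$ for the sum of the variances of its entries.

\paragraph{LQR systems.}
States $s_t\in\R^n$ and actions $a_t\in\R^m$ evolve for $H$ steps according to
\begin{equation}\label{eq:system}
s_{t+1}=As_t+Ba_t+\epsilon^s_t,\qquad a_t=Ks_t+\epsilon^a_t,
\end{equation}
where $\epsilon^s_t\sim\Norm(0,\Sigma_s)$ and $\epsilon^a_t\sim\Norm(0,\Sigma_a)$, with $\Sigma_s\succeq0$ and $\Sigma_a\succ0$. The initial state $s_1$ is Gaussian with any mean and any covariance, so it may be deterministic. The noise vectors and $s_1$ are independent. The total cost and the expected return are
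\[
C=\sumH \left(s_t^\top Q_ts_t+a_t^\top R_ta_t\right),\qquad J=-\E[C],
\]
with $Q_t\succeq0$ and $R_t\succ0$. This includes discounted and terminal costs. We call the cost \emph{stationary} if $Q_t=Q$ and $R_t=R$ for all $t$, which is the case treated by \citet{preiss}.

\paragraph{Policy gradient estimator.}
The REINFORCE estimate of $\nabla_KJ$ from one trajectory is
\begin{equation}\label{eq:ghat}
\hat g=-C\,\Psi,\qquad \Psi=\sumH\Sigma_a^{-1}\epsilon^a_ts_t^\top .
\end{equation}
Since $\epsilon^a_t$ is independent of $s_t$ and of the earlier noise, the terms of the score $\Psi$ are martingale differences. Hence $\E[\Psi]=0$, and the Fisher information of the trajectory is
\begin{equation}\label{eq:fisher}
\cI\triangleq\Cov(\Psi)=X\otimes\Sigma_a^{-1},\qquad X\triangleq\sumH X_t,\qquad X_t\triangleq\E[s_ts_t^\top].
\end{equation}
With $F\triangleq A+BK$ and $W\triangleq\Sigma_s+B\Sigma_aB^\top$, both $X$ and $J$ come from one recursion:
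\begin{equation}\label{eq:recursion}
X_{t+1}=FX_tF^\top+W,\qquad
-J=\sumH\left(\tr\big((Q_t+K^\top R_tK)X_t\big)+\tr(R_t\Sigma_a)\right).
\end{equation}

\section{Main result: Matching bounds on the REINFORCE covariance}

If the cost $C$ in \eqref{eq:ghat} were replaced by its mean, the covariance of $\hat g$ would be $J^2\cI$, whose trace is
\[
V\triangleq J^2\,\tr(\Sigma_a^{-1})\,\tr(X).
\]
The cost and the score can in fact be strongly dependent. Our main theorem says that the replacement is nevertheless correct up to a constant factor, in every direction of parameter space.

\begin{theorem}\label{thm:main}
For every LQR system, every gain $K$ and every horizon $H$,
\[
\tfrac38\,J^2\,\cI\;\preceq\;\Cov(\hat g)\;\preceq\;37\,J^2\,\cI .
\]
In particular, $\frac38V\le\nu(\hat g)\le37V$. Moreover, $\E[\tr(\hat g^\top\hat g)]\le39V$. If $\E[s_1]=0$, both lower bounds hold with $1$ in place of $\frac38$.
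\end{theorem}

\noindent\emph{Proof Sketch.}
\begin{enumerate}
\item Write a linear functional of $\hat g$ as $-SC$, where $S$ is a centered and $C$ a nonnegative quadratic polynomial of a standard Gaussian vector. Compute $\Var(SC)$ from cumulants.
\item For the upper bound, split $C$ into squares of affine functions. For one square, the problem reduces to the largest eigenvalue of a $2\times2$ matrix.
\item For the lower bound, diagonalize the quadratic part of $C$, and use $C\ge0$ to control its linear part.
\item Complete squares, using one explicit multiplier for each pair of eigenvalues.
\end{enumerate}
The full proof is in Appendix~\ref{app:main}. The next theorem shows that no better constants exist.

\begin{theorem}\label{thm:sharp}
Over all instances with $V>0$,
\[
\inf\frac{\nu(\hat g)}V=\frac38,\qquad \sup\frac{\nu(\hat g)}V=37,\qquad \sup\frac{\E[\tr(\hat g^\top\hat g)]}V=39,
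\]
and the infimum over instances with $\E[s_1]=0$ is $1$. Both infima are approached with stationary costs, deterministic $s_1$ and $\rho(F)=0$. Over stationary costs, the supremum of $\nu(\hat g)/V$ is at least $20$.
\end{theorem}

The examples are given in Appendix~\ref{app:sharp}. We now express Theorem~\ref{thm:main} through the stability margin of the closed loop.

\begin{corollary}\label{cor:explicit}
Let the cost be stationary and $s_1$ deterministic. Suppose that $\|F^k\|\le\mu f^k$ for $0\le k<H$, where $f\in[0,1]$. Then $\E[\tr(\hat g^\top\hat g)]\le39\,D_1D_2^2$, where
\begin{align*}
D_1&=\mu^2\tr(\Sigma_a^{-1})\left(\|s_1\|^2+H\tr W\right)h',\\
D_2&=H\tr(R\Sigma_a)+\mu^2\,\|Q+K^\top RK\|\left(\|s_1\|^2+H\tr W\right)h',
\end{align*}
and $h'\triangleq\min\{H,\frac1{1-f^2}\}$. Conversely, if $H\ge2$, $F$ is $f$ times an orthogonal matrix, and $Q+K^\top RK$ is a multiple of the identity, then $\nu(\hat g)\ge D_1D_2^2/1000$ with $\mu=1$.
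\end{corollary}

The proof is in Appendix~\ref{app:consequences}. For comparison, Theorem~1 of \citet{preiss} takes $f=\rho(F)<1$ and gives the bound $O(\bar n^4C_1^2C_2^2)$, where
\begin{align*}
C_1&=\mu^2\|\Sigma_a^{-1/2}\|\,(\|s_1\|+\sigma H)H',\\
C_2&=\|R\|\|\Sigma_a\|H+\mu^2(\|Q\|+\|R\|\|K\|^2)(\|s_1\|^2+\sigma^2H)H'^2,
\end{align*}
$\bar n=\max\{n,m\}$, $\sigma=\|\Sigma_s^{1/2}\|+\|B\Sigma_a^{1/2}\|$ and $H'=\min\{H,\frac1{1-f}\}$. We have $\tr W\le n\sigma^2$, $1\le h'\le H'$ and $\mu\ge1$, so $D_1\le mn\,C_1^2/H'$ and $D_2\le\bar nC_2$. Corollary~\ref{cor:explicit} therefore implies their bound, and it lowers the leading noise term from $H^4H'^6$ to $H^3h'^3$. When $m=n=1$, the product $D_1D_2^2$ agrees up to an absolute constant with the lower bound in their Theorem~2. This proves their conjecture and closes the gap between their two theorems.

Our last result describes the role of the fluctuations of the cost. When they are small, $V$ is asymptotically exact. When a baseline removes the mean of the cost, they take the place of $J$.

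\begin{theorem}\label{thm:fluct}
\begin{enumerate}
\item[(a)] In every instance, $\big|\sqrt{\nu(\hat g)}-\sqrt V\big|\le\sqrt{15\,V\Var(C)/J^2}$. For a fixed system with stationary cost and $\rho(F)<1$, we have $\nu(\hat g)=(1+O(H^{-1/2}))V$ and
\[
\lim_{H\to\infty}\frac{\nu(\hat g)}{H^3}
=\Big(\tr(R\Sigma_a)+\tr\big((Q+K^\top RK)X_\infty\big)\Big)^2\tr(\Sigma_a^{-1})\tr(X_\infty),
\]
where $X_\infty$ solves $X_\infty=FX_\infty F^\top+W$.
\item[(b)] Let $\E[s_1]=0$. For a baseline $\beta=\beta_0+s_1^\top Ps_1$ with any $\beta_0\in\R$ and any symmetric $P$, the estimator $\hat g_\beta=-(C-\beta)\Psi$ satisfies
\[
\left(\Var(C-\beta)+\tfrac13(\E[C-\beta])^2\right)\cI\;\preceq\;\Cov(\hat g_\beta)\;\preceq\;15\,\E[(C-\beta)^2]\,\cI .
\]
\end{enumerate}
\end{theorem}

This is also proved in Appendix~\ref{app:consequences}. Part (a) shows that the bound of \citet[Theorem~8]{han} loses a factor of $H$. That bound separates the action noise from the states by the Cauchy--Schwarz inequality, so it is at least
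$\E[(\sum_t\|\Sigma_a^{-1}\epsilon^a_t\|^2)(\sum_t\|s_t\|^2)\,C^2]$.
For an undiscounted stable system with $B\ne0$, the two sums and $C$ each grow linearly in $H$. Their bound is then of order at least $H^4$, while the variance is of order $H^3$.

\section{Examples}

\citet{preiss} use simulations to study how the variance depends on individual parameters. With Theorem~\ref{thm:main}, such questions can be answered up to a constant by inspecting $V$.

\paragraph{Effect of $\Sigma_a$.}
Let $\Sigma_a=\gamma\bar\Sigma$ with $\bar\Sigma$ fixed. By \eqref{eq:recursion}, $\tr X=x_0+\gamma x_1$ and $-J=j_0+\gamma j_1$, with nonnegative coefficients and $j_1>0$. Thus
\[
V=\tr(\bar\Sigma^{-1})\,(x_0/\gamma+x_1)(j_0+\gamma j_1)^2 .
\]
If $x_0,j_0>0$, this function is strictly convex in $\gamma$ and diverges at $0$ and $\infty$, in agreement with the U-shaped curves in their simulations. Its minimizer is the positive root of $2x_1j_1\gamma^2+x_0j_1\gamma=x_0j_0$. This noise level minimizes the true variance up to an absolute constant.

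\paragraph{Effect of $\rho(A+BK)$.}
Take a scalar system with stationary cost, $s_1=0$, $W>0$ and $Q+RK^2>0$. Then $X=W\sum_{k=0}^{H-2}(H-1-k)F^{2k}$. As $H\to\infty$, the variance has exact order $H^3$ if $|F|<1$, order $H^6$ if $|F|=1$, and order $|F|^{6H}$ if $|F|>1$.

\paragraph{Effect of dimension.}
Suppose $X\succ0$, and measure gradients in the Fisher metric by setting $\tilde g=\cI^{-1/2}\vect\hat g$. The entries of $\cI^{-1/2}\vect\Psi$ are centered and orthonormal. Bessel's inequality and \eqref{eq:varC} below give $\|\E\tilde g\|^2\le\Var(C)\le2J^2$, while Theorem~\ref{thm:main} gives $\nu(\tilde g)\ge\frac38mnJ^2$. So $\nu(\tilde g)\ge\frac3{16}mn\,\|\E\tilde g\|^2$. In this metric, the noise-to-signal ratio is at least proportional to the number of policy parameters on every instance.

\section{Discussion}

We showed that the covariance of REINFORCE in LQR equals $J^2\cI$ up to a factor between $3/8$ and $37$. The proof of these two bounds uses only that the score is a centered quadratic polynomial of Gaussian variables and that the cost is a nonnegative one. With $\cI$ the covariance of the relevant score, they therefore also hold for time-varying dynamics, for linear output feedback, and for gradients with respect to $\Sigma_a$. This includes the linear setting of \citet{han}.

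Two questions remain. Our example for the constant $37$ has a terminal cost, and for stationary costs we only locate the best upper constant in $[20,37]$. Also, estimators that weight each step by its own cost-to-go are not a single product, and Theorem~\ref{thm:main} does not cover them.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Throughout, $x\sim\Norm(0,I_d)$ with $d$ arbitrary, a \emph{quadratic} is a real polynomial in $x$ of degree at most two, and $\sd$ denotes standard deviation. We prove the following inequality in Sections~\ref{sec:identity}--\ref{sec:lower} and apply it in Section~\ref{sec:combine}.

\begin{proposition}\label{prop:product}
If $S$ and $D$ are quadratics with $\E[S]=0$ and $D\ge0$, then
\[
\tfrac38\,\E[S^2]\,(\E D)^2\le\Var(SD)\le37\,\E[S^2]\,(\E D)^2,
\qquad
\E[S^2D^2]\le39\,\E[S^2]\,(\E D)^2 .
\]
\end{proposition}

\subsection{Computing $\Var(SD)$}\label{sec:identity}

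Write
\begin{equation}\label{eq:SD}
S=\ell^\top x+x^\top Mx-\tr M,\qquad D=\Delta+u^\top x+x^\top Nx-\tr N,
\end{equation}
with $M$ and $N$ symmetric and $\Delta=\E[D]$. The next lemma is a standard cumulant calculation. It does not assume $D\ge0$.

\begin{lemma}\label{lem:identity}
We have $\E[S^2]=\|\ell\|^2+2\|M\|_F^2$, $v\triangleq\Var(D)=\|u\|^2+2\|N\|_F^2$, and
\begin{equation}\label{eq:identity}
\begin{split}
\Var(SD)={}&(\Delta^2+v)\,\E[S^2]+\big(\ell^\top u+2\tr(MN)\big)^2\\
&+\Delta\big(16\tr(M^2N)+4\ell^\top N\ell+8\ell^\top Mu\big)\\
&+32\tr(M^2N^2)+16\tr(MNMN)+8\|Mu+N\ell\|^2+16\,\ell^\top MNu .
\end{split}
\end{equation}
Also, every centered quadratic $Y$ satisfies $\E[Y^4]\le15\,(\E[Y^2])^2$.
\end{lemma}

\begin{proof}
For $Y=y^\top x+x^\top Tx-\tr T$ with $T$ symmetric and $\|T\|<\frac12$, Gaussian integration gives
\[
\log\E[e^Y]=-\tfrac12\log\det(I-2T)-\tr T+\tfrac12y^\top(I-2T)^{-1}y .
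\]
The terms of degree two, three and four in $(y,T)$ are
\[
\tr T^2+\tfrac12\|y\|^2,\qquad \tfrac43\tr T^3+y^\top Ty,\qquad 2\tr T^4+2\|Ty\|^2 .
\]
Put $y=\alpha\ell+\gamma u$ and $T=\alpha M+\gamma N$. The joint cumulant $\kappa_{ij}$ of $(S,D-\Delta)$ is $i!\,j!$ times the coefficient of $\alpha^i\gamma^j$. This gives the two stated variances, and
\begin{align*}
\kappa_{11}&=\ell^\top u+2\tr(MN),\\
\kappa_{21}&=8\tr(M^2N)+2\ell^\top N\ell+4\ell^\top Mu,\\
\kappa_{22}&=32\tr(M^2N^2)+16\tr(MNMN)+8\|Mu+N\ell\|^2+16\,\ell^\top MNu .
\end{align*}
Now \eqref{eq:identity} follows from $\E[SD]=\kappa_{11}$ and
\[
\E[S^2D^2]=(\Delta^2+v)\E[S^2]+2\Delta\kappa_{21}+\kappa_{22}+2\kappa_{11}^2 .
\]
Finally, the fourth cumulant of $Y$ is
$48(\tr T^4+\|Ty\|^2)\le12(2\tr T^2+\|y\|^2)^2=12(\E[Y^2])^2$, for every symmetric $T$ by scaling. Adding $3(\E[Y^2])^2$ gives the last claim.
\end{proof}

We record the case $\ell=u=0$. In an orthonormal basis where $N=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$, identity \eqref{eq:identity} becomes
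\begin{equation}\label{eq:even}
\Var(SD)=4(\tr MN)^2+\sum_{i,j}2M_{ij}^2\Big[v+(\Delta+2\lambda_i+2\lambda_j)^2+4(\lambda_i^2+\lambda_j^2)\Big].
\end{equation}

\subsection{Bounding $\Var(SD)$ from above}\label{sec:upper}

First let $D=y^2$ with $y$ affine and $\E[y^2]=1$. After a rotation, $y=\alpha+\gamma z$, where $z=x_1$ and $\alpha^2+\gamma^2=1$. Decompose
\[
S=S_0+\sum_{j\ge2}x_jL_j+S',
\]
where $S_0=\ell_1z+M_{11}(z^2-1)$, $L_j=\ell_j+2M_{1j}z$ and $S'=\sum_{i,j\ge2}M_{ij}(x_ix_j-\mathbf 1_{i=j})$. The variables $1,x_2,\dots,x_d,S'$ are orthogonal to each other and independent of $z$. Therefore
\begin{align*}
\E[S^2]&=\E[S_0^2]+\sum_{j\ge2}\E[L_j^2]+\E[S'^2],\\
\Var(Sy^2)&=\Var(S_0y^2)+\sum_{j\ge2}\E[L_j^2y^4]+\E[S'^2]\,\E[y^4].
\end{align*}
We compare these expressions term by term. A Gaussian variable $L$ of any mean satisfies $\E[L^4]\le3(\E[L^2])^2$ and $\E[L^6]\le15(\E[L^2])^3$. So $\E[y^4]\le3$, and H\"older's inequality gives
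\[
\E[L_j^2y^4]\le(\E[L_j^6])^{1/3}(\E[y^6])^{2/3}\le15\,\E[L_j^2].
\]

The term $S_0$ is a linear combination of the orthonormal variables $\phi_1=z$ and $\phi_2=(z^2-1)/\sqrt2$. Let $G_{ij}=\Cov(\phi_iy^2,\phi_jy^2)$. From the Gaussian moments $1,3,15,105$ we obtain
\[
G_{11}=\alpha^4+14\alpha^2\gamma^2+15\gamma^4,\quad
G_{22}=\alpha^4+30\alpha^2\gamma^2+37\gamma^4,\quad
G_{12}=\sqrt2\,\alpha\gamma\,(4\alpha^2+22\gamma^2).
\]
Using $\alpha^2+\gamma^2=1$,
\[
37-G_{11}\ge22,\qquad 37-G_{22}\ge44\,\alpha^2\gamma^2,\qquad G_{12}^2\le22\cdot44\,\alpha^2\gamma^2 .
\]
Hence $G\preceq37I$, which means $\Var(S_0y^2)\le37\,\E[S_0^2]$. We conclude that $\Var(Sy^2)\le37\,\E[S^2]$.

A general nonnegative quadratic is a positive semidefinite form in $(1,x)$, and hence a finite sum $D=\sum_ky_k^2$ of squares of affine functions. By the triangle inequality,
\[
\sd(SD)\le\sum_k\sd(Sy_k^2)\le\sqrt{37\,\E[S^2]}\,\sum_k\E[y_k^2]=\sqrt{37\,\E[S^2]}\;\E[D].
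\]
The same argument, applied to $\Var(y^2)=4\alpha^2\gamma^2+2\gamma^4\le2$, gives
\begin{equation}\label{eq:varC}
\Var(D)\le2(\E D)^2 .
\end{equation}
Since $S$ is centered, $(\E[SD])^2\le\E[S^2]\Var(D)\le2\,\E[S^2](\E D)^2$. This proves both upper bounds in Proposition~\ref{prop:product}.

\subsection{Bounding $\Var(SD)$ from below}\label{sec:lower}

The terms $\ell^\top Mu$ and $\ell^\top MNu$ in \eqref{eq:identity} can be negative. We will absorb them into squares, using the multipliers from the following lemma.

\begin{lemma}\label{lem:mult}
Let $\lambda_1,\dots,\lambda_d\in[0,1]$ and $\eta^2=\sum_i\lambda_i^2$. Define
\begin{align*}
k_i&=\tfrac18+2\eta^2+6\lambda_i^2,\\
e_{ij}&=\tfrac54+4\eta^2\,\mathbf 1_{i\ne j}+8(\lambda_i+\lambda_j)+16(\lambda_i^2+\lambda_i\lambda_j+\lambda_j^2).
\end{align*}
There are real numbers $\theta_{ij}=\theta_{ji}$ such that, with $w_{ij}=1+2\lambda_i+4\lambda_j-\theta_{ij}$,
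\[
2\theta_{ij}^2\le e_{ij}\qquad\text{and}\qquad\frac{w_{ij}^2}{k_i}+\frac{w_{ji}^2}{k_j}\le1\qquad\text{for all }i,j.
\]
\end{lemma}

\begin{proof}
\emph{Case $i=j$.} Write $\lambda=\lambda_i$ and take $\theta_{ii}=0.79+4.92\lambda$. All decimals here are exact. Then
\[
\tfrac12e_{ii}-\theta_{ii}^2=0.0009+0.2264\lambda-0.2064\lambda^2\ge0 .
\]
Also $w_{ii}=0.84\cdot\frac14+0.54\cdot2\lambda$ and $0.84^2+0.54^2<1$. By Cauchy--Schwarz, $w_{ii}^2\le\frac1{16}+4\lambda^2\le k_i/2$.

\emph{Case $i\ne j$.} Order the pair so that $\alpha\triangleq\lambda_i\le\gamma\triangleq\lambda_j$, and set
\[
\zeta=\tfrac14-\alpha-\gamma,\qquad \xi=4\alpha\max\{\zeta,0\},\qquad \theta_0=\tfrac34+2\alpha+3\gamma,\qquad \theta_{ij}=\theta_{ji}=\theta_0+\xi .
\]
Then $w_{ij}=\frac14+\gamma-\xi$ and $w_{ji}=\frac14+2\alpha-\gamma-\xi$. Since $\eta^2\ge\alpha^2+\gamma^2$,
\[
k_j\ge k_i\ge k_*\triangleq\tfrac18+8\alpha^2+2\gamma^2,\qquad
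\tfrac12e_{ij}\ge\tfrac58+4(\alpha+\gamma)+10(\alpha^2+\gamma^2)+8\alpha\gamma .
\]
Expanding the squares gives
\begin{align}
\tfrac12e_{ij}-\theta_{ij}^2&\ge(\zeta+3\alpha)^2+2\alpha^2-\xi(2\theta_0+\xi),\label{eq:m1}\\
k_*-w_{ij}^2-w_{ji}^2&=\xi(1+4\alpha-2\xi)-4\alpha\zeta .\label{eq:m2}
\end{align}
It suffices to show that both right-hand sides are nonnegative. If $\zeta\le0$, this is clear because $\xi=0$. If $\zeta>0$, then $\xi=4\alpha\zeta\le\alpha$. So \eqref{eq:m2} equals $\xi(4\alpha-2\xi)\ge0$. Moreover, $2\theta_0+\xi=3-6\zeta-2\alpha+\xi\le3$, and hence
\[
\xi(2\theta_0+\xi)\le12\alpha\zeta\le(\zeta+3\alpha)^2,
\]
which settles \eqref{eq:m1}.
\end{proof}

We now prove the lower bound in Proposition~\ref{prop:product}. The case $D=0$ is trivial, so scale $D$ to have $\Delta=1$. Rotate $x$ so that $N=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. Since $D\ge0$, we have $N\succeq0$ and $D(0)=1-\tr N\ge0$. Thus every $\lambda_i$ lies in $[0,1]$, and we may use Lemma~\ref{lem:mult} and its notation. Put
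\[
p=\ell^\top u,\qquad q=\tr(MN),\qquad \Phi=\Var(SD)-\tfrac38\,\E[S^2].
\]
Our goal is $\Phi\ge0$.

\paragraph{Step 1: a first square.}
Direct expansion shows that
\begin{multline*}
8\|Mu+N\ell\|^2+4\ell^\top N\ell+8\ell^\top Mu+16\,\ell^\top MNu\\
=8\big\|Mu+\tfrac12N\ell+\tfrac14\ell\big\|^2-\tfrac12\|\ell\|^2+6\|N\ell\|^2+2\ell^\top N\ell+4\,\ell^\top(M+2NM+4MN)u .
\end{multline*}
Insert this into \eqref{eq:identity}, drop the first square on the right, and use $v=\|u\|^2+2\eta^2$. In coordinates, the result is
\begin{equation}\label{eq:phi}
\begin{split}
\Phi\ge{}&\sum_ik_i\ell_i^2+\|u\|^2\|\ell\|^2+\Big[2\ell^\top N\ell+(p+2q)^2+4\eta^2\sum_iM_{ii}^2\Big]\\
&+4\sum_{i,j}(1+2\lambda_i+4\lambda_j)\,\ell_iu_jM_{ij}+\sum_{i,j}\big(2\|u\|^2+e_{ij}\big)M_{ij}^2 .
\end{split}
\end{equation}

\paragraph{Step 2: using $D\ge0$.}
The polynomial $r\mapsto D(r\ell)=(1-\tr N)+rp+r^2\ell^\top N\ell$ is nonnegative on $\R$. Therefore $p^2\le4(1-\tr N)\,\ell^\top N\ell\le4\,\ell^\top N\ell$. By Cauchy--Schwarz, $q^2\le\eta^2\sum_iM_{ii}^2$. So the bracket in \eqref{eq:phi} is at least
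\[
\tfrac12p^2+(p+2q)^2+4q^2=p^2+\tfrac12(p+4q)^2\ge p^2 .
\]

\paragraph{Step 3: one square for each pair.}
Summing $(\ell_iu_j+\ell_ju_i+2\theta_{ij}M_{ij})^2\ge0$ over $i,j$, and using the symmetry of $\theta$ and $M$, we get
\[
\|u\|^2\|\ell\|^2+p^2=\tfrac12\sum_{i,j}(\ell_iu_j+\ell_ju_i)^2
\ge-4\sum_{i,j}\theta_{ij}\ell_iu_jM_{ij}-2\sum_{i,j}\theta_{ij}^2M_{ij}^2 .
\]
Since $2\theta_{ij}^2\le e_{ij}$, this inequality and Step 2 reduce \eqref{eq:phi} to
\[
\Phi\ge Y^2+2Z^2+4\sum_{i,j}w_{ij}\ell_iu_jM_{ij},
\qquad Y\triangleq\Big(\sum_ik_i\ell_i^2\Big)^{1/2},\quad Z\triangleq\|u\|\,\|M\|_F .
\]

\paragraph{Step 4: the remaining cross term.}
By Cauchy--Schwarz, the symmetry of $M$, and Lemma~\ref{lem:mult},
\[
\Big(\sum_{i,j}w_{ij}\ell_iu_jM_{ij}\Big)^2
\le\Big(\sum_{i,j}k_i\ell_i^2u_j^2\Big)\cdot\frac12\sum_{i,j}\Big(\frac{w_{ij}^2}{k_i}+\frac{w_{ji}^2}{k_j}\Big)M_{ij}^2
\le\tfrac12Y^2Z^2 .
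\]
Hence $\Phi\ge Y^2+2Z^2-2\sqrt2\,YZ=(Y-\sqrt2Z)^2\ge0$. This completes the proof of Proposition~\ref{prop:product}. \qed

\subsection{Combining the bounds}\label{sec:combine}

Write $s_1-\E[s_1]$ and all the noise vectors as linear functions of one standard Gaussian vector $x$. By \eqref{eq:system}, all states and actions are affine in $x$. So $C$ is a nonnegative quadratic with mean $-J$. For $U\in\R^{m\times n}$, the variable $S=\tr(U^\top\Psi)$ is a centered quadratic, and by \eqref{eq:ghat} and \eqref{eq:fisher},
\begin{equation}\label{eq:reduction}
(\vect U)^\top\cI\,\vect U=\E[S^2],\qquad(\vect U)^\top\Cov(\hat g)\vect U=\Var(SC).
\end{equation}
Proposition~\ref{prop:product} with $D=C$ gives the two matrix inequalities. Summing over an orthonormal basis of matrices $U$ gives the bounds on $\nu(\hat g)$ and $\E[\tr(\hat g^\top\hat g)]$.

If $\E[s_1]=0$, the states and actions are linear in $x$, so $\ell=u=0$ in \eqref{eq:SD}. Since $\Delta=-J$ and all $\lambda_i$ are nonnegative, each bracket in \eqref{eq:even} is at least $J^2$. Hence $\Var(SC)\ge J^2\,\E[S^2]$. \qed

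\section{Proofs of Corollary~\ref{cor:explicit} and Theorem~\ref{thm:fluct}}\label{app:consequences}

\subsection{Bounding $V$}

Let $h_t=\sum_{k=0}^{t-1}f^{2k}$, so that $h_t\le h'$ for $t\le H$. By \eqref{eq:recursion},
\begin{equation}\label{eq:trX}
\tr X=\sumH\Big(\|F^{t-1}s_1\|^2+\sum_{k=0}^{t-2}\|F^kW^{1/2}\|_F^2\Big)
\le\mu^2\Big(h_H\|s_1\|^2+\tr W\sum_{t=0}^{H-1}h_t\Big).
\end{equation}
The right side is at most $\mu^2h'(\|s_1\|^2+H\tr W)$. So $\tr(\Sigma_a^{-1})\tr X\le D_1$, and
\[
|J|=H\tr(R\Sigma_a)+\tr\big((Q+K^\top RK)X\big)\le D_2 .
\]
Thus $V\le D_1D_2^2$, and Theorem~\ref{thm:main} gives the upper bound in Corollary~\ref{cor:explicit}.

Under the hypotheses of the converse, \eqref{eq:trX} is an equality with $\mu=1$. The terms $f^{2k}$ are nonincreasing, so $h_t\ge th_H/H$ and $\sum_{t<H}h_t\ge(H-1)h_H/2\ge Hh_H/4$. If $\delta=1-f^2>0$, then $h_H\ge(1-e^{-\delta H})/\delta\ge(1-e^{-1})h'$. If $f=1$, then $h_H=h'$. Since $(1-e^{-1})/4>1/7$,
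\[
\tr X\ge\tfrac17\,h'\left(\|s_1\|^2+H\tr W\right).
\]
As $Q+K^\top RK$ is a multiple of the identity, we also get $|J|\ge D_2/7$. Theorem~\ref{thm:main} now gives $\nu(\hat g)\ge\frac38\cdot7^{-3}D_1D_2^2\ge D_1D_2^2/1000$. \qed

\subsection{Long horizons}

Write $\hat g=J\Psi-(C+J)\Psi$, and note that $\nu(J\Psi)=V$. The variable $C+J$ and the entries of $\Psi$ are centered quadratics. By Cauchy--Schwarz and the last claim of Lemma~\ref{lem:identity},
\[
\nu\big((C+J)\Psi\big)\le\sum_{i,j}\E\big[(C+J)^2\Psi_{ij}^2\big]\le15\Var(C)\tr\cI=15\,V\Var(C)/J^2 .
\]
The triangle inequality for the seminorm $\sqrt\nu$ gives the first claim of Theorem~\ref{thm:fluct}(a).

Now let the cost be stationary and $\rho(F)<1$. Stack the vectors $Q^{1/2}s_t$ and $R^{1/2}a_t$ to write $C=\|Lx+c\|^2$. The map from the noise to the states is a convolution with $(F^k)_{k\ge0}$, and $\sum_k\|F^k\|<\infty$. So $\|L\|$ is bounded uniformly in $H$. By Lemma~\ref{lem:identity},
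\[
\Var(C)=2\|L^\top L\|_F^2+4\|L^\top c\|^2\le4\|L\|^2\big(\|L\|_F^2+\|c\|^2\big)=4\|L\|^2|J| .
\]
Since $|J|\ge H\tr(R\Sigma_a)$, we get $\Var(C)/J^2=O(1/H)$, and so $\nu(\hat g)=(1+O(H^{-1/2}))V$. Finally, $X_t\to X_\infty$ implies $X/H\to X_\infty$. By \eqref{eq:recursion}, $V/H^3$ converges to the stated limit. \qed

\subsection{Baselines}

Let $S$ be as in \eqref{eq:reduction} and let $D=C-\beta$. Since $\E[s_1]=0$, we have $\ell=u=0$, so \eqref{eq:even} applies. Now $\Delta$ and the $\lambda_i$ may have either sign. With $r=\lambda_i+\lambda_j$, the bracket in \eqref{eq:even} is at least
\[
v+(\Delta+2r)^2+2r^2=v+\tfrac13\Delta^2+6\big(r+\tfrac13\Delta\big)^2\ge v+\tfrac13\Delta^2 .
\]
This is the lower bound in Theorem~\ref{thm:fluct}(b).

For the upper bound, apply \eqref{eq:even} to $D-\Delta$. Each bracket is at most $v+24\max_i\lambda_i^2\le13v$, and $4(\tr MN)^2\le v\,\E[S^2]$. Hence $\Var(S(D-\Delta))\le14v\,\E[S^2]$. By the triangle and Cauchy--Schwarz inequalities,
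\[
\Var(SD)\le\big(|\Delta|+\sqrt{14v}\big)^2\,\E[S^2]\le15(\Delta^2+v)\,\E[S^2].
\]
Since $\Delta^2+v=\E[D^2]$, the proof is complete. \qed

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

In view of Theorem~\ref{thm:main}, we only need to give examples. The ratios in the theorem do not change when $\Psi$ or $C$ is multiplied by a positive constant. They are also continuous under $L^4$ convergence of $\Psi$ and $C$ to nonzero limits.

\paragraph{The constant $3/8$.}
Let $n=3$, $m=1$, $H=2$, $B=0$, $K=0$ and $\Sigma_a=1$. Let $\mathbf e_1,\mathbf e_2,\mathbf e_3$ be the standard basis. For $\varepsilon>0$, take
\[
s_1=\varepsilon\mathbf e_3,\quad
A=\frac{\sqrt3}{\varepsilon}(\mathbf e_1+\varepsilon\mathbf e_2)\mathbf e_3^\top,\quad
\Sigma_s=(\varepsilon\mathbf e_2-\mathbf e_1)(\varepsilon\mathbf e_2-\mathbf e_1)^\top,\quad
Q=\frac{\mathbf e_2\mathbf e_2^\top}{\varepsilon^2},\quad R=\varepsilon .
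\]
Then $F^2=0$ and $s_2=(\sqrt3-z,\ \varepsilon(\sqrt3+z),\ 0)^\top$, where $z$ is a standard Gaussian independent of the action noise. As $\varepsilon\to0$, we have $\Psi\to S\mathbf e_1^\top$ and $C\to D$ in $L^4$, where $S=\epsilon^a_2(\sqrt3-z)$ and $D=(\sqrt3+z)^2$. Here $\E[S^2]=\E[D]=4$ and $\E[SD]=0$, while
\[
\E[S^2D^2]=\E\big[(3-z^2)^2(3+z^2)\big]=24 .
\]
So $\nu(\hat g)/V\to24/64=3/8$.

\paragraph{The constant $1$.}
Take any system with stationary cost, $F=0$, $s_1=0$ and $W\ne0$. By Theorem~\ref{thm:fluct}(a), $\nu(\hat g)/V\to1$ as $H\to\infty$.

\paragraph{The constants $37$ and $39$.}
Let $n=m=1$, $A=B=\Sigma_a=1$ and $K=\Sigma_s=s_1=0$. Take $Q_H=1/H$, $Q_t=0$ for $t<H$, and $R_t=H^{-2}$. Then $s_t=\sum_{k<t}\epsilon^a_k$. With the standard Gaussian $z=H^{-1/2}\sumH\epsilon^a_t$,
\[
\frac{2\Psi}H=z^2-\frac1H\sumH(\epsilon^a_t)^2,\qquad
C=\Big(z-\frac{\epsilon^a_H}{\sqrt H}\Big)^2+\frac1{H^2}\sumH(\epsilon^a_t)^2 .
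\]
As $H\to\infty$, the $L^4$ distances of these variables from $S=z^2-1$ and $D=z^2$ tend to zero. We have $\E[S^2]=2$, $\E[D]=1$, $\E[SD]=2$ and $\E[S^2D^2]=78$. So $\nu(\hat g)/V\to37$ and $\E[\hat g^2]/V\to39$.

\paragraph{Stationary costs.}
Let $n=m=H=1$, $K=R=\Sigma_a=1$, $Q=0$ and $s_1\sim\Norm(0,1)$. The variables $z_\pm=(s_1\pm\epsilon^a_1)/\sqrt2$ are independent standard Gaussians, with $\Psi=(z_+^2-z_-^2)/2$ and $C=2z_+^2$. Then $V=4$, $\E[\hat g^2]=84$ and $\E[\hat g]=-2$. So $\nu(\hat g)/V=20$. \qed

\end{document}
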